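# A functional law of the logarithm for every VC family of windows and every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Z_1,Z_2,\dots$ be i.i.d. with an arbitrary law $P$. We study the local empirical processes

$$K\mapsto \sum_{i=1}^n\big(f_{\omega,K}(Z_i)-Pf_{\omega,K}\big),$$

where $\omega$ runs through a Vapnik–Chervonenkis (VC) family of windows of probability $O(h)$, which may overlap in any way. We find the exact exponent of the probability that some window shows a prescribed pattern. From it we derive an almost sure functional limit law, uniform in $h$, which covers both the Gaussian and the Erdős–Rényi ranges. Strassen's ball is replaced by a set determined by the overlaps of the windows. For uniform data in $\mathbb R^d$, a free bandwidth matrix dilates the ball by exactly $\sqrt d$, and tubes around splines give an intersection of elliptic cylinders. We also identify, up to logarithmic factors, the probability that a sample misses a member of a VC class of small sets.

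**AMS subject classifications:** Primary 60F15, 60F17, 60F10; secondary 62G07.

**Keywords and phrases:** Local empirical processes, functional limit laws, VC classes, large deviations, capacity.

## 1. Introduction and statement of main results

### 1.1. Introduction

Let $(Z_i)_{i\ge1}$ be i.i.d. with law $P$ on a measurable space $\mathcal X$, and put $G_n(f):=\sum_{i\le n}(f(Z_i)-Pf)$. Stute (1982) found the exact size of the oscillations of the uniform empirical process, and Deheuvels and Mason (1992) found their shapes. Mason (2004) treated function-indexed processes in $\mathbb R^d$. His result was then made uniform in the bandwidth, under the Csörgő–Révész–Stute (CRS) conditions

$$h_n\downarrow0,\quad nh_n\uparrow\infty,\quad nh_n/\log n\to\infty,\quad \log(1/h_n)/\log\log n\to\infty .$$

**Theorem** (Varron, 2008). *Let $P$ have a continuous positive density $p$ near a compact set $H\subset\mathbb R^d$ with nonempty interior. Let $\mathcal G$ be a uniformly bounded class of functions supported by $[0,1]^d$ and $L_2$-equicontinuous under translations and dilations. Assume that their translates and dilates form a pointwise separable class with polynomial uniform covering numbers. If $h_n$ and $\mathfrak h_n>2h_n$ satisfy the CRS conditions, then almost surely, uniformly in $h\in[h_n,\mathfrak h_n]$, the set*

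$$\Big\{K\mapsto \frac{G_n\big(K((\cdot-z)/h^{1/d})\big)}{\sqrt{2p(z)nh\log(1/h)}}:\ z\in H\Big\}$$

*converges in Hausdorff distance to the Strassen ball $\mathbb K:=\{K\mapsto\int Kg:\ \int g^2\le1\}$.*

For the Erdős–Rényi range $nh\asymp\log n$, see Deheuvels and Mason (1992) and Varron (2012).

In all these results the windows are cubes, and the limit comes from a feature of cubes: about $1/h$ of them approximate all the others, and about $1/h$ are disjoint. A union bound and an independence argument therefore match. They stop matching when the orientation or the shape of the window is also free, since there are then far more distinct windows than disjoint ones.

For general VC classes, Alexander (1987) and Giné and Koltchinskii (2006) obtained orders of magnitude. Exact constants required further assumptions on the class. The majorizing measure theorem of Talagrand (1987) applies to every Gaussian process, but loses a constant factor and concerns suprema only.

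We show that the VC property alone yields an exact functional law. Fix $C_0,v\ge1$ and a totally bounded pseudometric space $(\mathcal G,\rho)$. For each small $h>0$, let $\mathcal S_h$ be a class of measurable sets and $\Omega_h$ a nonempty set of *windows*. A window $\omega\in\Omega_h$ consists of a set $S_\omega\in\mathcal S_h$ and functions $f_{\omega,K}$, $K\in\mathcal G$. Writing $\|\cdot\|_2$ for the norm of $L_2(P)$, we use the following assumptions.

(HW1) $P(S)\le C_0h$ for $S\in\mathcal S_h$. For $\omega\in\Omega_h$, we have $|f_{\omega,K}|\le C_01_{S_\omega}$ and $\|f_{\omega,K}-f_{\omega,K'}\|_2\le\rho(K,K')\sqrt h$.

(HW2) The class $\mathcal F$ of all $f_{\omega,K}$ and all $1_S$, for all $h$, satisfies $\sup_Q\mathcal N(\epsilon,\mathcal F,L_2(Q))\le C_0\epsilon^{-v}$ for $0<\epsilon<1$. The supremum is over all probability measures.

(HW3) Either $\Omega_h$ increases with $h$, or the Hausdorff distance between $\Omega_h$ and $\Omega_{h'}$, for the metric $\sup_K\|f_{\omega,K}-f_{\omega',K}\|_2$, is $o(\sqrt h)$ as $h\to0$ and $h'/h\to1$.

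The last assumption serves only for almost sure statements. Index sets are assumed to be Suslin, for instance countable, and all maps jointly measurable. Probabilities involving an arbitrary set of patterns are outer in upper bounds and inner in lower bounds.

The results are stated in §1.2 and the three theorems are proved in §§2–4.

### 1.2. Statement of the results

Fix $c>0$ and set

$$L:=\log(1/h),\qquad a:=\sqrt{2nhL},\qquad \tau:=L/a .$$

Call $(n,h)$ *admissible* if $nh\ge cL$. Then $\tau\le(2c)^{-1/2}$. We shall often use $\tau a=L$ and $\tau^2nh=L/2$.

Let $\mathcal B(\mathcal G)$ be the space of bounded functions on $\mathcal G$ with the sup-norm, and $B^\epsilon$ the open $\epsilon$-neighbourhood of a set $B$ in it. Our object is the random set

$$\Theta_{n,h}:=\{Y_\omega:\ \omega\in\Omega_h\},\qquad Y_\omega(K):=G_n(f_{\omega,K})/a .$$

Let $\ell(x):=(1+x)\log(1+x)-x$ for $x\ge-1$. A *drift* is a function $g\ge-1$ on $\mathcal X$ with $P\ell(g)<\infty$. Its *energy on $S$* and its *pattern in $\omega$* are

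$$D_S(g):=nP\big(\ell(g)1_S\big),\qquad \Psi_{\omega,g}(K):=nP(gf_{\omega,K})/a .$$

Write $D:=D_{\mathcal X}$. For a finitely supported probability measure $\nu$ on $\mathcal S_h$, put $\bar\nu:=\nu+h^v\delta_{\mathcal X}$ and

$$J_\nu(g):=\frac1L\log\int e^{D_S(g)}\,\bar\nu(dS).$$

So $J_\nu(g)$ is small when $\nu$ rarely covers a part of $g$ that has large energy. The atom at $\mathcal X$ represents the crude union bound over all windows. Clearly

$$J_\nu(g)\ge0,\qquad D(g)\le(v+J_\nu(g))L. \tag{1}$$

For $B\subset\mathcal B(\mathcal G)$, with $\inf\emptyset=\infty$, define

$$J(B)=J_{n,h}(B):=\sup_\nu\ \inf\{J_\nu(g):\ \omega\in\Omega_h,\ \Psi_{\omega,g}\in B\}.$$

**Theorem 1.** *Assume (HW1)–(HW2). Given $\epsilon,M>0$, there is $h_0>0$ such that, for every admissible $(n,h)$ with $h\le h_0$ and every $B\subset\mathcal B(\mathcal G)$,*

$$(i)\quad \mathbb P(\Theta_{n,h}\cap B\ne\emptyset)\le h^{\min(J(B^\epsilon),M)-\epsilon},$$

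$$(ii)\quad \mathbb P(\Theta_{n,h}\cap B^\epsilon\ne\emptyset)\ge h^{J(B)+\epsilon}\quad\text{if }J(B)\le M .$$

*The number $h_0$ depends only on $\epsilon,M,c,C_0,v$ and $(\mathcal G,\rho)$.*

The role of the Strassen ball is played by the deterministic set

$$\mathbb K_{n,h}(\delta):=\{\Psi\in\mathcal B(\mathcal G):\ J(\{\Psi\}^\delta)\le\delta\}.$$

On the bandwidths $h_n\le\mathfrak h_n$ we require only

(HV) $\quad nh_n\ge c\log(1/h_n)$ and $\log(1/\mathfrak h_n)/\log\log n\to\infty$.

**Theorem 2.** *Assume (HW1)–(HW3) and (HV). There are $C,\delta_0>0$, depending only on $c,C_0,v$, such that for each $\delta\in(0,\delta_0]$, almost surely for all large $n$ and all $h\in[h_n,\mathfrak h_n]$,*

$$(i)\quad\Theta_{n,h}\subset\mathbb K_{n,h}(\delta),\qquad\qquad (ii)\quad \mathbb K_{n,h}(\delta)\subset\Theta_{n,h}^{C\sqrt\delta}.$$

Hence, if $\delta_n\downarrow0$ slowly enough, the Hausdorff distance between $\Theta_{n,h}$ and $\mathbb K_{n,h}(\delta_n)$ tends to zero almost surely, uniformly in $h$. In this generality the deterministic sets need not be convex and need not converge.

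Exactly empty windows are not covered by Theorem 1, because of its tolerance $\epsilon$. They are the failure event for random $\varepsilon$-nets, and for them we have a more precise estimate.

**Theorem 3.** *Let $\mathcal S$ be a countable class of VC dimension at most $w$, whose members have probability at most $h\le1/2$. Put*

$$\mathrm{Cap}_n(\mathcal S):=\Big(\inf_\nu\iint e^{nP(S\cap S')}\nu(dS)\nu(dS')\Big)^{-1},$$

*where $\nu$ ranges over finitely supported probability measures on $\mathcal S$. Then, with $C_w$ depending only on $w$,*

$$e^{-6nh^2}\,\mathrm{Cap}_n(\mathcal S)\le\mathbb P\big(\text{some }S\in\mathcal S\text{ contains none of }Z_1,\dots,Z_n\big)\le C_w(1+nh)^{2w+1}\,\mathrm{Cap}_n(\mathcal S).$$

At the usual sample size $n\asymp h^{-1}\log(1/h)$, the two bounds differ by a power of $\log(1/h)$.

**Sketch of the proof.** The main observation is that (HW2) applies to $P(\cdot\,|S)$. Hence the traces of *all* windows on *one* set $S$ have entropy bounded independently of $h$.

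- For the upper bound, the largest log-likelihood ratio $\mathcal E(S)$ over these traces behaves like a maximum of boundedly many terms. Convex duality turns a bound on $\int e^{\mathcal E}d\bar\nu$ into a drift that explains the observed pattern.
- For the lower bound, a minimax argument gives a random drift, which we plant in a Poisson sample. Jensen's inequality removes the noise outside the planted window. The noise inside it is negligible, by the observation above.
- Concentration turns probabilities $h^{o(1)}$ into probabilities close to one. Geometric blocking in $n$ and $h$ then gives Theorem 2.

We now compute two limit sets. In both corollaries $d\ge2$, $P$ is uniform on $[0,1]^d$, $\mathcal G=\{1_{[0,s]}:s\in[0,1]^d\}$ with the $L_2$ distance, and (HV) holds.

Partition $[0,1]^{d-1}$ into nondegenerate boxes $I_1,\dots,I_q$. Let $V$ be a finite-dimensional space of functions that are polynomial on each box, containing the constants. For $A\subset\{1,\dots,q\}$, put $I_A:=\bigcup_{j\in A}I_j$, and let $r(A)$ be the dimension of the space of restrictions of $V$ to $I_A$. Define

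$$\mathbb L_{n,h}:=\Big\{K\mapsto\frac{nh}a\int_{[0,1]^d}Kg:\ \ nh\int_{I_A\times[0,1]}\ell(g)\le r(A)L\ \text{ for all }A\Big\}.$$

**Corollary 1.1** (tubes around splines). *Let the windows be indexed by $U:=\{u\in V:1/4\le u\le1/2\}$, with $f_{u,K}(x,y):=K(x,(y-u(x))/h)$. Almost surely, the Hausdorff distance between $\Theta_{n,h}$ and $\mathbb L_{n,h}$ tends to zero, uniformly in $h\in[h_n,\mathfrak h_n]$. If also $nh_n/\log n\to\infty$, both sets converge uniformly to*

$$\Big\{K\mapsto\int Kg:\ \int_{I_A\times[0,1]}g^2\le r(A)\ \text{ for all }A\Big\}.$$

*Proof.* Let $\mathcal S_h$ consist of the tubes $S(u):=\{|y-u(x)|\le2h\}$, $u\in U$. All the sets involved are Boolean combinations of boundedly many positivity sets of a finite-dimensional space of functions. So (HW2) holds, and we may take $v\ge\dim V$. Assumption (HW1) and the second form of (HW3) are immediate.

We have $\ell(x)\ge\frac12|x|\log(1+|x|)$. Therefore clipping a function $g$ in the definition of $\mathbb L_{n,h}$ to $[-R\tau,R\tau]$ moves its pattern by at most $2\tau\dim V/\log(1+R\tau)$. This tends to zero as $R\to\infty$, uniformly over admissible pairs. Clipping preserves the constraints. It follows that the sets $\mathbb L_{n,h}$ are uniformly bounded. Since $\ell(x)\sim x^2/2$ at zero, it also follows that the first assertion implies the second.

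For each $A\neq\emptyset$, take an $h$-net of $U$ for the seminorm $\sup_{I_A}|u|$, with $O(h^{-r(A)})$ elements. Let $\nu$ be the average over $A$ of the uniform laws on the corresponding tubes. The part above $I_A$ of any set $\{u\le y\le u+h\}$ lies in one of these tubes. So if $J_\nu(g)\le2\delta$ and $h$ is small, the function $g(x,u(x)+ht)$ satisfies the constraints with $r(A)+3\delta$ in place of $r(A)$. By convexity, it satisfies the original constraints after division by $1+3\delta$. Thus $\mathbb K_{n,h}(\delta)\subset\mathbb L_{n,h}^{C\delta}$.

Conversely, let $g$ satisfy the constraints and $|g|\le R\tau$. Extend it by zero and put $g_u(x,y):=g(x,(y-u(x))/h)$. The pattern $\Psi_{u,g_u}$ does not depend on $u$. Fix $u'\in U$, draw $u$ uniformly from $U$, and let

$$A:=\{j:\ \sup\nolimits_{I_j}|u-u'|\le Lh\}.$$

Each value of $A$ has probability $O((Lh)^{r(A)})$. For $j\notin A$, the set $\{x\in I_j:|u-u'|\le3h\}$ has measure $o(1)$ uniformly, because the unit sphere of a finite-dimensional space of polynomials is compact and its elements have null zero sets. As $\ell(g)\le R^2\tau^2$, we get $D_{S(u')}(g_u)\le r(A)L+o(L)$.

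Hence $\mathbb E\exp D_{S(u')}(g_u)\le h^{-o(1)}$, uniformly in $u'$ and $g$. Also $h^ve^{D(g_u)}\le1$. By Fubini's theorem, for every $\nu$ some $u$ has $J_\nu(g_u)=o(1)$. The pattern therefore belongs to $\mathbb K_{n,h}(\delta)$ for small $h$, and Theorem 2 concludes. □

For example, let $d=2$ and let $V$ be the continuous functions that are affine on $[0,b]$ and on $[b,1]$, with $1/2\le b<1$. The ranks are $2$, $2$ and $3$. In the Gaussian range, the largest centred tube count, divided by $a$, tends to $\sqrt3$ if $b\le2/3$ and to $\sqrt{2b}+\sqrt{1-b}$ if $b\ge2/3$. There are about $h^{-3}$ distinct tubes for every $b$, so counting windows does not give the constant.

**Corollary 1.2** (all bandwidth matrices). *Let the windows be the pairs $\omega=(z,T)$, where $T$ is a matrix with $|\det T|=h$ and $z+T[0,1]^d\subset[0,1]^d$. Put $f_{\omega,K}:=K(T^{-1}(\cdot-z))$. Then the conclusion of Corollary 1.1 holds with the single constraint $nh\int\ell(g)\le dL$. When $nh_n/\log n\to\infty$, the limit set is $\sqrt d\,\mathbb K$.*

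*Proof.* The family contains the tubes around affine functions, for which $q=1$ and $\dim V=d$. By Corollary 1.1, every element of $\mathbb L_{n,h}$ is approached.

For the other inclusion, enlarge the family to $0<|\det T|\le h$. Let $\mathcal S_h$ be the class of parallelepipeds of volume at most $Ch$, for a large $C=C(d)$. Then (HW1)–(HW3) hold.

Apply the QR factorisation with column pivoting to $T^{-1}$. Each diagonal entry of the triangular factor dominates its row. So, after a permutation of coordinates, all points of the window satisfy

$$|x_i-l_i(x_{i+1},\dots,x_d)|\le\sqrt d\,s_i,\qquad 1\le i\le d.$$

Here the $l_i$ are affine with coefficients bounded by $d$, $\prod s_i=|\det T|$, and $s_i\le\|T\|\le d$.

Increase the $s_i$ to powers of two, at most $2d$, whose product lies in $[h,2^dh]$. Round the coefficients of $l_i$ to multiples of $s_i$, and replace $\sqrt d$ by $2d$. The resulting member of $\mathcal S_h$ contains the window. There are $O(L^d)$ choices of $(s_i)$, and for each of them $O(\prod s_i^{-d})=O(h^{-d})$ choices of the coefficients. Let $\nu$ be uniform on the sets so obtained.

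If $J_\nu(g)\le2\delta$ and $h$ is small, then $g$ has energy at most $(d+3\delta)L$ on each window. The function $\tilde g(t):=h^{-1}|\det T|\,g(z+Tt)$ satisfies $\Psi_{\omega,g}(K)=(nh/a)\int K\tilde g$. By convexity, $nh\int\ell(\tilde g)\le(d+3\delta)L$. Thus $\mathbb K_{n,h}(\delta)\subset\mathbb L_{n,h}^{C\delta}$ as before. □

*Remark 1.* The theorem quoted in §1.1 is the case $f_{\omega,K}=p(z)^{-1/2}K((\cdot-z)/h^{1/d})$, with $\mathcal S_h$ the cubes of side $2h^{1/d}$ near $H$. Every window lies in one of $O(1/h)$ such cubes. Each cube meets $O(1)$ members of a family of about $1/h$ disjoint windows. The two halves of the proof of Corollary 1.1 then leave the single constraint $D(g)\le L$, which gives $\mathbb K$.

*Remark 2.* Several ideas are borrowed.

- The duality between fractional covers and spread measures comes from Talagrand (2010) and Frankston et al. (2021). See Shangguan (2026) for thresholds in bounded VC dimension.
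- Planting was used in that setting by Mossel et al. (2025) and Lee et al. (2025), and for majorizing measures by Zadik (2026).
- One energy constraint per subset appears in the random energy model of Bolthausen and Kistler (2006).
- Amplifying a small probability by concentration follows Frieze (1990).
- The kernel in Theorem 3 is that of random covering (Kahane, 1985), and the large ghost sample in its proof is from Komlós et al. (1992).

## 2. Proof of Theorem 1

All pairs $(n,h)$ are admissible and $h$ is small. Constants may depend on parameters already fixed, but never on $n,h,P,\nu$ or $B$.

### 2.1. The main tools

Call a class *$\beta$-polynomial* if its members are bounded by $\beta\ge1$ and its uniform $L_2$ covering numbers are at most $\beta\epsilon^{-\beta}$. Subclasses, and Lipschitz functions of boundedly many members of such classes, again form polynomial classes.

Let $\mathcal H$ be $\beta$-polynomial and $\sigma^2:=\max(\sup_{\mathcal H}Pf^2,h^2)$. For every $m$, the variable $X:=\|G_m\|_{\mathcal H}$ satisfies

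$$\mathbb EX\le C\sqrt m,\qquad \mathbb EX\le C\big(\sqrt{m\sigma^2L}+L\big), \tag{2}$$

$$\log\mathbb Ee^{t(X-\mathbb EX)}\le(m\sigma^2+4\beta\,\mathbb EX)\frac{\Lambda(2\beta t)}{4\beta^2},\qquad t\ge0, \tag{3}$$

where $\Lambda(y):=e^y-1-y$. For (2), see Theorem 2.14.1 of van der Vaart and Wellner (1996) and Proposition 2.1 of Giné and Guillou (2001). Inequality (3) is due to Bousquet (2002).

We also use the minimax theorem of Fan (1953). If a real function is convex in $x$ on a convex set, and concave and continuous in $y$ on a compact convex set, then $\inf_x\max_y=\max_y\inf_x$.

#### 2.1.1. Oscillations

Young's inequality reads $xy\le\ell(x)+\Lambda(y)$. Take $y=\pm R\tau f$, where $|f|\le2C_0$. If $D(g)\le AL$, we obtain

$$n|P(gf)|/a\le A/R+C_R\,Pf^2/h\qquad\text{for all }R>0. \tag{4}$$

So the patterns of drifts with $D(g)\le AL$ are uniformly bounded and equicontinuous on $\mathcal G$. They lie in a compact subset of $\mathcal B(\mathcal G)$ that does not depend on $(n,h)$.

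The random counterpart needs more than (2), because $L$ and $a$ are comparable in the Erdős–Rényi range.

**Proposition 2.1.** *Given $\beta,\epsilon,M$, there is $\gamma>0$ with the following property. Let $\mathcal H$ be $\beta$-polynomial, $h\le\gamma/2$, $m\le n$ and $m\sup_{\mathcal H}Pf^2\le\gamma nh$. Then $\Delta:=\max_{m'\le m}\|G_{m'}\|_{\mathcal H}/a$ satisfies*

$$\mathbb P(\Delta>\epsilon)\le h^M,\qquad\mathbb E\Delta\le\epsilon .$$

*Proof.* We have $m\sigma^2\le\gamma nh$. Put $\Sigma_m:=\sup_{\mathcal H}\sum_{i\le m}f^2(Z_i)$ and $q:=\lceil1/\gamma\rceil\le1/h$. Applying (2) to the squares gives $\mathbb E\Sigma_{mq}\le C(mq\sigma^2+L)\le Cnh$.

Generate $Z_1,\dots,Z_m$ by choosing one entry at random in each row of an $m\times q$ i.i.d. array, and condition on the array. The squares have a net of size $h^{-C}$ whose absolute error, summed over the array, is at most $mh^2$. With $t:=\beta^{-2}\log q$, convexity of the exponential gives, for each $f$,

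$$\mathbb E\Big[\exp\Big(t\sum_{i\le m}f^2(Z_i)\Big)\,\Big|\,\text{array}\Big]\le\exp(\Sigma_{mq}/\beta^2),$$

where $\Sigma_{mq}$ is computed on the array. It follows that

$$\mathbb E\Sigma_m\le mh^2+C(L+\mathbb E\Sigma_{mq})/\log q\le Cnh/\log q .$$

The entropy integral of $\mathcal H$ up to radius $s$ is at most $C(s+h)\sqrt L$. By symmetrisation and Dudley's bound,

$$\mathbb EX\le C\sqrt{L(\mathbb E\Sigma_m+mh^2)}\le Ca/\sqrt{\log q}.$$

Fix $R$ and use (3) with $t=R\tau$. For small $\gamma$,

$$\log\mathbb Ee^{R\tau X}\le C_R\big(\gamma+(\log q)^{-1/2}\big)L\le L.$$

Doob's inequality gives $\mathbb P(\Delta>s)\le h^{Rs-1}$ for all $s>0$. Both claims follow by taking $R$ large. □

#### 2.1.2. Regular drifts

Fix a finite set $\mathcal G_0\subset\mathcal G$, a number $\eta\in(0,1)$ and an integer $k$. Let $\Phi$ be the class of functions

$$\varphi=\frac{\tau\,\theta\cdot f_\omega}{\eta+k^{-1}\sum_{i\le k}1_{S_i}},\qquad \theta\cdot f_\omega:=\sum_{K\in\mathcal G_0}\theta_Kf_{\omega,K},$$

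with $\omega\in\Omega_h$, $|\theta|_1\le1/\eta$ and $S_i\in\mathcal S_h\cup\{\mathcal X\}$. We call the pair $(\omega,e^\varphi-1)$ *regular*. We have $|\varphi|\le C\tau1_{S_\omega}$, and the functions $\tau^{-1}\varphi1_S$ form a polynomial class. Put

$$\mathcal E(S):=\sup_{\varphi\in\Phi}\big\{G_n(\varphi1_S)-nP\Lambda(\varphi1_S)\big\}.$$

**Proposition 2.2.** *Let $k$ be large enough in terms of $\eta,c,C_0$. For any $\nu$, $\omega\in\Omega_h$ and $x\in\mathcal B(\mathcal G)$, the functional*

$$\mathcal Q(g):=J_\nu(g)+\eta D(g)/L+\eta^{-1}\|\Psi_{\omega,g}-x\|_{\mathcal G_0}$$

*attains its minimum over all drifts. Moreover:*

*(a) some regular pair $(\omega,g)$ has $\mathcal Q(g)\le\min\mathcal Q+\eta$;*

*(b) if $x=Y_\omega$, then $L\min\mathcal Q\le\log\int e^{\mathcal E}d\bar\nu+\eta\mathcal E(\mathcal X)+\eta L$.*

*Proof.* Let $\nu'$ range over the probability measures on the support of $\bar\nu$, and let $|\theta|_1\le1/\eta$. Set

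$$p:=\int1_S\,\nu'(dS),\qquad\varphi:=\frac{\tau\,\theta\cdot f_\omega}{\eta+p},\qquad \mathrm{KL}(\nu'|\bar\nu):=\sum_S\nu'(S)\log\frac{\nu'(S)}{\bar\nu(S)}.$$

By the Gibbs variational formula and $\ell_1$–$\ell_\infty$ duality, $L\mathcal Q(g)$ is the maximum over $(\nu',\theta)$ of

$$\mathcal L(g;\nu',\theta):=nP\big[(\eta+p)\ell(g)-\tau g\,\theta\cdot f_\omega\big]+L\,\theta\cdot x-\mathrm{KL}(\nu'|\bar\nu).$$

This is convex in $g$, and concave and continuous in $(\nu',\theta)$. The identity

$$\ell(g)-g\varphi+\Lambda(\varphi)=e^\varphi\,\ell\big((1+g)e^{-\varphi}-1\big) \tag{5}$$

shows that $g=e^\varphi-1$ minimises $\mathcal L(\cdot\,;\nu',\theta)$. By the minimax theorem, some $(\nu',\theta)$ satisfies

$$L\inf\mathcal Q=L\,\theta\cdot x-nP[(\eta+p)\Lambda(\varphi)]-\mathrm{KL}(\nu'|\bar\nu). \tag{6}$$

Fix this pair. A minimising sequence for $\mathcal Q$ is also minimising for $\mathcal L(\cdot\,;\nu',\theta)$. By (5), it converges in $L_1(P)$ to $e^\varphi-1$. By Fatou's lemma, $e^\varphi-1$ minimises $\mathcal Q$.

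We now use Maurey's sampling argument. Draw $S_1,\dots,S_k$ independently from $\nu'$. Put $\hat p:=k^{-1}\sum1_{S_i}$ and $\hat\varphi:=\tau\,\theta\cdot f_\omega/(\eta+\hat p)\in\Phi$. The quantity $\zeta:=P(|\hat p-p|1_{S_\omega})/h$ has mean at most $C_0k^{-1/2}$, and

$$|\hat\varphi-\varphi|\le C\tau|\hat p-p|1_{S_\omega}.$$

Replacing $(p,\varphi)$ by $(\hat p,\hat\varphi)$ therefore changes the pattern of $e^\varphi-1$ by at most $C\zeta$. It changes each of its energies, and also $nP[(\eta+p)\Lambda(\varphi)]$, by at most $C\zeta L$. These constants do not depend on $k$, which proves (a).

If $x=Y_\omega$, then $L\,\theta\cdot x=G_n((\eta+\hat p)\hat\varphi)$. Hence

$$L\,\theta\cdot x-nP[(\eta+\hat p)\Lambda(\hat\varphi)]\le\eta\mathcal E(\mathcal X)+\frac1k\sum_{i\le k}\mathcal E(S_i).$$

Average over the $S_i$ and insert the result in (6). Since $\int\mathcal E\,d\nu'-\mathrm{KL}(\nu'|\bar\nu)\le\log\int e^{\mathcal E}d\bar\nu$, we obtain (b). □

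#### 2.1.3. Choice of the parameters

We may assume $\epsilon\le1/3$, and it suffices to prove Theorem 1 with fixed multiples of $\epsilon$ in place of $\epsilon$.

Let $\mathcal G_0$ be a fine finite net of $\mathcal G$. Call $\Psi$ *tame* if, for every $K$, its values at $K$ and at a fixed nearest point of $\mathcal G_0$ differ by at most $\epsilon$. By (4) and Proposition 2.1, we can choose the net so that:

- every $\Psi_{\omega,g}$ with $D(g)\le(v+M+1)L$ is tame;
- outside an event of probability $h^{M+2}$, every $Y_\omega$ is tame.

Set $\eta:=\epsilon/(v+M+3)$ and take $k$ from Proposition 2.2.

By (HW2), there are $\mathcal S^\circ\subset\mathcal S_h$ with $|\mathcal S^\circ|\le Ch^{-v}$ and a map $S\mapsto S^\circ$ from $\mathcal S_h$ to $\mathcal S^\circ$ such that $P(S\triangle S^\circ)\le h^2$.

### 2.2. Proof of part (i) of Theorem 1

#### 2.2.1. Step 1: boundedly many traces

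Let $\gamma>0$. For $S\in\mathcal S^\circ$, cover $\tau^{-1}\Phi$ in $L_2(P(\cdot\,|S))$; if $P(S)=0$, any one element will do. This gives $\Phi_S\subset\Phi$, of cardinality bounded independently of $h$ and $S$, such that each $\varphi\in\Phi$ has some $\varphi'\in\Phi_S$ with

$$P\big((\varphi-\varphi')^21_S\big)\le\gamma\tau^2h/4 .$$

Define $\mathcal E^\circ(S)$ like $\mathcal E(S)$, with $\Phi_S$ in place of $\Phi$. Every bounded $f$ satisfies $\mathbb E\exp(G_n(f)-nP\Lambda(f))\le1$. Therefore

$$\mathbb Ee^{\mathcal E^\circ(S)}\le|\Phi_S|\le C_\gamma. \tag{7}$$

Now let $S\in\mathcal S_h$ and $\varphi\in\Phi$, and let $\varphi'\in\Phi_{S^\circ}$ approximate $\varphi$. For small $h$, the function $\tau^{-1}(\varphi1_S-\varphi'1_{S^\circ})$ has second moment at most $\gamma h$. These functions belong to a polynomial class that does not depend on $\gamma$. By the Cauchy–Schwarz inequality,

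$$n\big|P\Lambda(\varphi1_S)-P\Lambda(\varphi'1_{S^\circ})\big|\le C\sqrt\gamma\,L .$$

Choose $\gamma$ small and apply Proposition 2.1. Outside an event of probability $h^{M+2}$,

$$\mathcal E(S)\le\mathcal E^\circ(S^\circ)+\eta L\qquad\text{for all }S\in\mathcal S_h. \tag{8}$$

#### 2.2.2. Step 2: a first moment bound

Fix $\nu$ and $u\in[0,M]$, and put

$$W:=\int e^{\mathcal E^\circ(S^\circ)}\nu(dS)+h^v\sum_{S\in\mathcal S^\circ}e^{\mathcal E^\circ(S)}.$$

By (7), $\mathbb EW\le C$. So with probability at least $1-Ch^u-2h^{M+2}$, we have $W\le h^{-u}$, inequality (8) holds, and all $Y_\omega$ are tame. We work on this event.

Each $\varphi\in\Phi$ is supported by a member of $\mathcal S_h$, so $\mathcal E(\mathcal X)\le\sup_{\mathcal S_h}\mathcal E$. Hence

$$\log\int e^{\mathcal E}d\bar\nu\le(u+\eta)L,\qquad\mathcal E(\mathcal X)\le(v+u+\eta)L .$$

For each $\omega$, Proposition 2.2(b) now provides a drift with $\mathcal Q(g)\le u+\epsilon$. The three terms of $\mathcal Q$ are nonnegative, so

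$$J_\nu(g)\le u+\epsilon,\qquad\|\Psi_{\omega,g}-Y_\omega\|_{\mathcal G_0}\le\eta(M+1)\le\epsilon .$$

By (1), $\Psi_{\omega,g}$ is tame. Thus $\|\Psi_{\omega,g}-Y_\omega\|_{\mathcal G}\le3\epsilon$.

Take $u:=\min(J(B^{4\epsilon}),M)-2\epsilon$. If $u<0$ there is nothing to prove. Otherwise choose $\nu$ so that $J_\nu(g)>u+\epsilon$ whenever $\Psi_{\omega,g}\in B^{4\epsilon}$. On our event no $Y_\omega$ can lie in $B$. Therefore

$$\mathbb P(\Theta_{n,h}\cap B\ne\emptyset)\le Ch^u+2h^{M+2}\le h^{u-\epsilon}.\qquad\square$$

### 2.3. Proof of part (ii) of Theorem 1

Put $u:=J(B)\le M$.

#### 2.3.1. Step 1: a random drift

Let $\mathcal D$ be the set of regular pairs whose pattern is within $\epsilon$, on $\mathcal G_0$, of a tame element of $B$.

For any $\nu$ there is a pair $(\omega,g_0)$ with $x:=\Psi_{\omega,g_0}\in B$ and $J_\nu(g_0)\le u+\eta$. By (1), $x$ is tame and $\mathcal Q(g_0)\le u+\eta(v+M+2)$. Proposition 2.2(a) gives a regular pair with $\mathcal Q(g)\le u+\epsilon$. This pair belongs to $\mathcal D$, since $\eta(M+1)\le\epsilon$. Hence

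$$\sup_\nu\inf_{(\omega,g)\in\mathcal D}J_\nu(g)\le u+\epsilon .$$

The map $\nu\mapsto J_\nu(g)$ is concave and continuous on the simplex over $\mathcal S^\circ$. By the minimax theorem, there is a finitely supported probability measure $\pi$ on $\mathcal D$ such that $\int J_\nu(g)\,d\pi\le u+2\epsilon$ for *every* $\nu$ in this simplex.

Take for $\nu$ the law of $S_\omega^\circ$ under $\pi$. For regular drifts, $|D_S(g)-D_{S^\circ}(g)|\le C\tau^2nh^2\le1$. We conclude that

$$\int\Big(\log\int e^{D_{S_{\omega'}}(g)}\,\pi(d\omega',dg')\Big)\pi(d\omega,dg)\le(u+2\epsilon)L+1. \tag{9}$$

#### 2.3.2. Step 2: the cost of planting

Write $\varphi=\log(1+g)$ for $(\omega,g)\in\mathcal D$. Let $\mathbb Q_\varphi$ be the law of a Poisson process $\Pi$ with intensity $\mu_\varphi:=ne^\varphi P$. Its density with respect to $\mathbb Q_0$ is

$$R_\varphi:=\exp\big(\Pi(\varphi)-nP(e^\varphi-1)\big).$$

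The mixture $\mathbb Q:=\int\mathbb Q_\varphi\,d\pi$ satisfies

$$\mathrm{KL}(\mathbb Q|\mathbb Q_0)=\int\mathbb E_\varphi\Big[\log\int R_{\varphi'}\,\pi(d\omega',dg')\Big]\pi(d\omega,dg).$$

Fix $(\omega,g)$ and put $S:=S_\omega$. Factorise $R_{\varphi'}=R_{\varphi'1_S}R_{\varphi'1_{S^c}}$. Under $\mathbb Q_\varphi$, the second factor has mean one and is independent of the points in $S$. By the conditional Jensen inequality, deleting this factor can only increase the expectation above.

For the first factor,

$$\log R_{\varphi'1_S}=(\Pi-\mu_\varphi)(\varphi'1_S)+nP\big[(\varphi'e^\varphi-e^{\varphi'}+1)1_S\big].$$

The last integrand vanishes off $S_{\omega'}$ and is at most $\max_y(ye^\varphi-e^y+1)=\ell(g)$. So the last term is at most $D_{S_{\omega'}}(g)$.

To bound the noise term, condition on the number $N_S$ of points in $S$, whose mean is $O(nh)$. The first bound in (2) holds for every sampling law, and gives

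$$\mathbb E_\varphi\sup_{\varphi'\in\Phi}|(\Pi-\mu_\varphi)(\varphi'1_S)|\le C\tau\,\mathbb E_\varphi\big(\sqrt{N_S}+|N_S-\mathbb E_\varphi N_S|\big)\le C\sqrt L .$$

Together with (9), this yields

$$\mathrm{KL}(\mathbb Q|\mathbb Q_0)\le(u+2\epsilon)L+C\sqrt L. \tag{10}$$

#### 2.3.3. Step 3: depoissonisation

Put $N:=\Pi(\mathcal X)$. Let $E$ be the event that $|N-n|\le\sqrt{nL}$ and that some $(\omega,g)$ in the support of $\pi$ satisfies

$$\big|(\Pi-NP)(f_{\omega,K})/a-\Psi_{\omega,g}(K)\big|\le\epsilon\qquad\text{for all }K\in\mathcal G_0 .$$

Under $\mathbb Q_\varphi$, the variable $N-n$ has mean $O(a)=o(\sqrt{nL})$ and variance $O(n)$. For the planted pair, $(\Pi-nP)(f_{\omega,K})/a$ has mean $\Psi_{\omega,g}(K)$ and variance $O(1/L)$. Finally, $\sqrt{nL}\,|Pf_{\omega,K}|=O(a\sqrt h)$. Chebyshev's inequality therefore gives $\mathbb Q(E)=1-O(1/L)$.

By the data processing inequality,

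$$\mathbb Q(E)\log\frac1{\mathbb Q_0(E)}\le\mathrm{KL}(\mathbb Q|\mathbb Q_0)+\log2 .$$

So (10) gives $\mathbb Q_0(E)\ge h^{u+3\epsilon}$.

Realise $\mathbb Q_0$ as the law of $\sum_{i\le N}\delta_{Z_i}$, with $N$ Poisson and independent of the sample. Then $\Pi-NP=G_N$. Since $\sqrt{nL}\le n\sqrt{h/c}$, Proposition 2.1 shows that, outside an event of probability $2h^{M+2}$,

$$\max_{|m-n|\le\sqrt{nL}}\ \sup_{\omega,K}|(G_m-G_n)(f_{\omega,K})|\le\epsilon a .$$

If this and $E$ hold, some $Y_\omega$ is within $3\epsilon$ on $\mathcal G_0$ of a tame element of $B$. If $Y_\omega$ is tame too, the distance on $\mathcal G$ is at most $5\epsilon$. Therefore

$$\mathbb P(\Theta_{n,h}\cap B^{6\epsilon}\ne\emptyset)\ge h^{u+3\epsilon}-3h^{M+2}\ge h^{u+4\epsilon}.\qquad\square$$

## 3. Proof of Theorem 2

### 3.1. A concentration inequality

The distance from a point to $\Theta_{n,h}$ is not a supremum of an empirical process, so (3) does not apply to it. We use the entropy method, as presented in Boucheron et al. (2013, Chapters 4 and 6).

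**Proposition 3.1.** *Let $F$ be 1-Lipschitz on $\mathcal B(\mathcal G)$, let $\emptyset\ne\Omega\subset\Omega_h$, and put $\xi:=\inf_{\omega\in\Omega}F(Y_\omega)$. For some $c_1=c_1(c,C_0,v)>0$,*

$$\mathbb P(|\xi-\mathbb E\xi|>s)\le2h^{c_1s^2},\qquad0<s\le1 .$$

*Proof.* Let $\xi_i$ be the value of $\xi$ when $Z_i$ is replaced by an independent copy $Z_i'$. This replacement changes $aF(Y_\omega)$ by at most $C_0(1_{S_\omega}(Z_i)+1_{S_\omega}(Z_i'))$. Hence $a|\xi_i-\xi|\le2C_0$. Using windows that nearly attain $\xi$, we also get

$$a^2\sum_i\mathbb E'(\xi_i-\xi)_+^2\le C(N^*+nh),\qquad N^*:=\sup_{S\in\mathcal S_h}\sum_{i\le n}1_S(Z_i),$$

where $\mathbb E'$ integrates over the copies. By (2) and (3), $\log\mathbb Ee^{N^*}\le Cnh$.

Let $|t|\le1$, $X:=ta\xi$ and $X_i:=ta\xi_i$. Subadditivity of entropy gives

$$\mathrm{Ent}(e^X)\le\tfrac12\sum_i\mathbb E\big[(X-X_i)(e^X-e^{X_i})\big].$$

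By exchangeability we may drop the factor $\frac12$ and restrict each expectation to $\{\xi_i>\xi\}$. The differences are bounded, so

$$\mathrm{Ent}(e^X)\le Ct^2\,\mathbb E[e^X(N^*+nh)] .$$

The duality formula for entropy gives $\mathbb E[e^XN^*]\le\mathrm{Ent}(e^X)+\mathbb Ee^X\log\mathbb Ee^{N^*}$. Thus $\mathrm{Ent}(e^X)\le Ct^2nh\,\mathbb Ee^X$ when $|t|$ is below a small constant. For such $t$, Herbst's argument yields $\log\mathbb Ee^{ta(\xi-\mathbb E\xi)}\le Ct^2nh$. Apply Markov's inequality with $t=\pm c_2s\tau$, for a small constant $c_2$. □

### 3.2. Step 1: blocking in $n$ and $h$

Fix a 1-Lipschitz $F$ and write $\xi_{n,h}:=\inf_{\Theta_{n,h}}F$. We claim that, almost surely,

$$\sup_{h_n\le h\le\mathfrak h_n}|\xi_{n,h}-\mathbb E\xi_{n,h}|\to0. \tag{11}$$

As in Varron (2008), we sum over geometric grids. Fix $\epsilon\in(0,1)$. For small $\gamma>0$, let $n_j:=\lceil(1+\gamma)^j\rceil$ and $t_i:=(1+\gamma)^{-i}$. Consider a cell $n_{j-1}<n\le n_j$, $t_{i+1}<h\le t_i$ that meets the range in (11), with $j$ large. Its corner $(n_j,t_i)$ is admissible. Let $a'$ be the value of $a$ at the corner. Then $a/a'=1+O(\gamma)$ on the cell.

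Under the first form of (HW3), put

$$\xi'_h:=\inf_{\omega\in\Omega_h}F\big(G_{n_j}(f_{\omega,\cdot})/a'\big).$$

Under the second form, put $\xi'_h:=\xi_{n_j,t_i}$. On the cell, $|\xi_{n,h}-\xi'_h|$ is bounded by a variable $\Delta$, equal to $C/a'$ times the sum of the following suprema:

- that of $|G_{n_j}-G_n|$, a sum of $O(\gamma n_j)$ terms, over members of $\mathcal F$ with second moment $O(t_i)$;
- that of $|G_{n_j}|$ over the same functions multiplied by $\gamma$;
- under the second form of (HW3), that of $|G_{n_j}|$ over differences of members of $\mathcal F$ with second moment at most $\gamma't_i$, where $\gamma'\to0$ with $\gamma$.

For small $\gamma$, Proposition 2.1 gives $\mathbb E\Delta\le\epsilon$ and $\mathbb P(\Delta>\epsilon)\le3t_i$.

In both cases $\xi'_h$ is monotone in $h$, and its mean stays in a fixed bounded interval by (2). Split $(t_{i+1},t_i]$ into $O(1/\epsilon)$ intervals, on each of which this mean varies by at most $\epsilon$. On each interval, $\xi'_h$ lies between its monotone limits at the two ends, taken within the interval. These limits inherit the bound of Proposition 3.1.

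Hence $|\xi_{n,h}-\mathbb E\xi_{n,h}|\le4\epsilon$ throughout the cell, outside an event of probability $Ct_i^\kappa$, for some $\kappa>0$. Summing over $i$ gives at most $C\max_{n_{j-1}<n\le n_j}\mathfrak h_n^\kappa$. By (HV), this is summable in $j$. The Borel–Cantelli lemma proves (11).

### 3.3. Step 2: identification of the limit set

By (4), there is a fixed compact set $\mathcal C$ containing all patterns with $D(g)\le(v+1)L$. Let $B$ be the complement of $\mathcal C^\epsilon$. Then $J(B^\epsilon)\ge1$, by (1).

Theorem 1(i) now shows that $\sup_{\Theta_{n,h}}\mathrm{dist}(\cdot,\mathcal C)\to0$ in probability, uniformly over admissible pairs as $h\to0$. By Proposition 3.1 with $F=-\mathrm{dist}(\cdot,\mathcal C)$, its mean tends to zero too. So (11) gives, almost surely,

$$\sup_{h_n\le h\le\mathfrak h_n}\ \sup_{\Psi\in\Theta_{n,h}}\mathrm{dist}(\Psi,\mathcal C)\to0. \tag{12}$$

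Put $e_{n,h}(x):=\mathbb E\,\mathrm{dist}(x,\Theta_{n,h})$. Apply (11) to $F=\|\cdot-x\|_{\mathcal G}$, for $x$ in finite nets of $\mathcal C$. Almost surely,

$$\sup_{h_n\le h\le\mathfrak h_n}\ \sup_{x\in\mathcal C}|\mathrm{dist}(x,\Theta_{n,h})-e_{n,h}(x)|\to0. \tag{13}$$

We work on the event where (12) and (13) hold, with $n$ large.

*Part (i).* Let $\delta<1$ and $\epsilon:=\delta/5$. If a deterministic $x$ satisfies $e_{n,h}(x)<2\epsilon$, then $\Theta_{n,h}$ meets $\{x\}^{3\epsilon}$ with probability at least $1/3$, by Markov's inequality. For small $h$, Theorem 1(i) then forces $J(\{x\}^{4\epsilon})\le2\epsilon$.

Now let $\Psi\in\Theta_{n,h}$. By (12), some $x\in\mathcal C$ has $\|x-\Psi\|_{\mathcal G}<\epsilon$. By (13), $e_{n,h}(x)<2\epsilon$. Hence $J(\{\Psi\}^\delta)\le J(\{x\}^{4\epsilon})\le\delta$.

*Part (ii).* Let $\delta\le\delta_0:=\min(1/2,c_1/3)$ and $\Psi\in\mathbb K_{n,h}(\delta)$. By (1), some $x\in\mathcal C$ lies within $\delta$ of $\Psi$. Theorem 1(ii) gives

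$$\mathbb P\big(\mathrm{dist}(x,\Theta_{n,h})<3\delta\big)\ge h^{2\delta}>2h^{3\delta}.$$

Proposition 3.1, with $s:=\sqrt{3\delta/c_1}$, then forces $e_{n,h}(x)\le3\delta+s$. By (13), $\mathrm{dist}(\Psi,\Theta_{n,h})\le5\delta+s<C\sqrt\delta$. □

## 4. Proof of Theorem 3

By monotone convergence we may assume that $\mathcal S$ is finite. Let $\nu$ attain the infimum in the definition of the capacity. Call a set *empty* if it contains none of $Z_1,\dots,Z_n$.

### 4.1. The lower bound

The variable $X:=\int1_{\{S\text{ empty}\}}(1-P(S))^{-n}\nu(dS)$ has mean one. For $h\le1/2$,

$$\frac{1-P(S\cup S')}{(1-P(S))(1-P(S'))}\le1+\frac{P(S\cap S')}{(1-h)^2}\le\exp\big(P(S\cap S')+6h^2\big).$$

So $\mathbb EX^2\le e^{6nh^2}/\mathrm{Cap}_n(\mathcal S)$. The bound follows from $\mathbb P(X>0)\ge1/\mathbb EX^2$.

### 4.2. The upper bound

Perturbing $\nu$ towards a point mass shows that

$$\int e^{nP(S\cap S')}\nu(dS)\ge1/\mathrm{Cap}_n(\mathcal S)\qquad\text{for every }S'\in\mathcal S .$$

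Let $m(S)$ be the largest value of $nP(S\cap S')$ over empty $S'\in\mathcal S$, and zero if there is none. If some $S'$ is empty, then $\int e^{m(S)}\nu(dS)\ge1/\mathrm{Cap}_n(\mathcal S)$. By Markov's inequality, it suffices to prove that

$$\mathbb Ee^{m(S)}\le C_w(1+nh)^{2w+1}\qquad\text{for every }S\in\mathcal S. \tag{14}$$

Fix $0<t\le nh$, put $k:=\lceil nh\rceil$, and draw $kn$ further observations. Suppose that $m(S)\ge t$. A binomial median is at least the integer part of the mean. So, with conditional probability at least $1/2$, some empty trace $S\cap S'$ contains at least $\lfloor kt\rfloor$ of the new points.

Condition on the unordered pooled sample, and let $N$ be the number of its points in $S$. By Sauer's lemma, $\mathcal S$ cuts out at most $(N+1)^w$ subsets of these points. A given subset of size at least $\lfloor kt\rfloor$ consists only of new points with probability at most

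$$\Big(\frac k{k+1}\Big)^{kt-1}\le e^{1-t}\quad\text{when }kt\ge1,$$

and the bound $e^{1-t}$ is trivial when $kt<1$. Since $N$ is binomial with mean at most $(k+1)nh$,

$$\mathbb P(m(S)\ge t)\le2e^{1-t}\,\mathbb E(N+1)^w\le C_w(1+nh)^{2w}e^{-t}.$$

As $m(S)\le nh$, integration against $e^t\,dt$ gives (14). □

## References

Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75**, 379–423.

Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* **16**, 1–14.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20**, 1248–1287.

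Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* **194**, 475–495.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81**, 171–175.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 503–522.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34**, 1143–1216.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Komlós, J., Pach, J. and Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete Comput. Geom.* **7**, 163–173.

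Lee, D. Z., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32**, 1391–1418.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2025). A Bayesian proof of the spread lemma. *Random Structures Algorithms* **66**, e70008.

Shangguan, C. (2026). Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263.

Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10**, 86–107.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159**, 99–149.

Talagrand, M. (2010). Are many small sets explicitly small? *Proc. 42nd ACM Symposium on Theory of Computing*, 13–36.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

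Varron, D. (2008). A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. arXiv:0802.2636.

Varron, D. (2012). A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
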